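\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{asume}[teo]{Assumption}
\newtheorem{rem}[teo]{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathcal R}
\newcommand{\St}{\mathcal S}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\e}{\mathrm e}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\ug}{\underline\gamma}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\numberwithin{equation}{section}

\title[A sharp threshold for the margin of NFBM]{A Sharp Logarithmic Threshold
for the Step-Size Margin of Nonlinear Forward-Backward with Momentum and
Variable Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

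\begin{document}
\begin{abstract}
In this article, we determine how fast the parameters of the nonlinear
forward-backward with momentum (NFBM) may approach their admissible limit. The
method solves monotone inclusions with kernels that may change at every
iteration, and its convergence theorems keep a certain margin $\epsilon_n$
bounded away from zero. Suppose that the step-sizes and the Lipschitz constants
stay below a limiting pair whose Lipschitz constant is positive, and that the
margin is non-increasing. We prove that NFBM converges weakly for all operators
and all admissible kernels if and only if $\liminf\epsilon_n\ln^2n>0$.
Necessity follows from an infinite-dimensional example with linear self-adjoint
kernels. In finite dimension, the much weaker condition
$\sum\epsilon_n=+\infty$ suffices. We also show that, under the other
hypotheses of Rold\'an and Vega, their double-inertial version of NFBM needs
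only $\epsilon_n\ge0$ as soon as its inertia is positive.
\end{abstract}
\maketitle

\section{Introduction}
Monotone inclusions provide a common model for convex optimization, equilibrium
problems, and image recovery \cite{BC}, and many algorithms for solving them
descend from the forward-backward method \cite{LM}. One of these is the
nonlinear forward-backward with momentum (NFBM) of Morin, Banert, and Giselsson
\cite{MBG}. It combines a warped resolvent \cite{BuiC,Gis} with a momentum
correction, and it contains the forward-half-reflected-backward (FHRB) method
\cite{MT}. The kernel of the resolvent may change at every iteration, with no
summability condition on the changes. Rold\'an and Vega \cite{RV} added
relaxation steps, and inertial steps in the sense of \cite{AA}. The theorems in
\cite{MBG,RV} require that a margin $\epsilon_n$, computed from the parameters,
be bounded below by a positive constant. The experiments in \cite{RV}, however,
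favor step-sizes close to the admissible limit, where little room is left for
inertia and the authors switch it off after finitely many iterations. It is
thus natural to ask how much margin is needed, with and without inertia.

For related methods the answer is a divergent series. The
Krasnosel'ski\u{\i}--Mann iteration converges weakly when
$\sum\lambda_n(1-\lambda_n)=+\infty$ \cite{Reich}, and Santamaria \cite{San}
recently obtained a sharp criterion of this form for extended
Douglas--Rachford splitting. Bounds on constant parameters have been tested on
planar rotations \cite{CP}. In particular, Shehu \cite{Shehu} showed that
forward-reflected-backward can fail at its limiting step-size. Such examples
exclude a zero margin, but do not say how fast a positive margin may vanish. The
classical infinite-dimensional counterexamples
\cite{Guler,Hundal,KM,Pas} concern strong convergence, and their iterates do
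converge weakly.

Our main result is that the criterion for NFBM is of a different kind. Assume
that the parameters stay below a limiting pair with positive Lipschitz constant
(Assumption~\ref{as:limit}) and that the margin is non-increasing. Then weak
convergence holds for all operators and all admissible kernels if and only if
\begin{equation}\label{eq:crit}
\liminf_{n\to\infty}\ \epsilon_n\ln^2n>0.
\end{equation}
Hence the hypothesis in \cite{MBG,RV} can be weakened, but only by two powers of
a logarithm. The margin $1/\ln^3n$, which suffices in finite dimension, can
produce several weak cluster points, even with linear kernels that are
arbitrarily close to multiples of the identity. As a complement, we prove that
the double-inertial theorem of \cite{RV} remains true with zero margin whenever
the inertia is positive.

Section~\ref{sec:pro} states the problem and the algorithm, and
Section~\ref{sec:pre} collects notation and an estimate for a smoothing
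operator. Section~\ref{sec:main} contains the convergence theorems and the
counterexample. Particular cases are discussed in Section~\ref{sec:pc}, and
Section~\ref{sec:conc} concludes.

\section{Problem Statement and Algorithm}\label{sec:pro}
We work in the following setting.
\begin{pro}\label{pro:main}
Given a real Hilbert space $\HH$, a maximally monotone operator
$A\colon\HH\to2^\HH$, and a $\mu$-cocoercive operator $C\colon\HH\to\HH$ with
$\mu\in\left]0,+\infty\right[$, find a point of $Z=\{x\mid0\in Ax+Cx\}$. This
set is assumed to be nonempty.
\end{pro}
\begin{algo}[{\cite[Algorithm~2.3]{RV}}]\label{algo}
Let $\gamma_n\in[\ug,\overline\gamma]\subset\left]0,+\infty\right[$, let
$\zeta_n\in[0,\overline\zeta]$ with $\overline\zeta<1$, and let
$\alpha_n,\beta_n,\theta_n\in[0,1]$. Let $M_n\colon\HH\to\HH$ be
\emph{admissible kernels}, that is, $T_n=\gamma_nM_n-\id$ is
$\zeta_n$-Lipschitz. Starting from $(x_0,x_{-1},u_0)\in\HH^3$, iterate
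\[
(\forall n\in\N)\quad\left\lfloor
\begin{aligned}
&d_n=x_n-x_{n-1},\quad y_n=x_n+\alpha_nd_n,\quad z_n=x_n+\beta_nd_n,\\
&x_{n+1}=(M_n+A)^{-1}\big(M_ny_n-Cz_n+(u_n+\theta_nd_n)/\gamma_n\big),\\
&u_{n+1}=T_nx_{n+1}-T_ny_n.
\end{aligned}\right.
\]
NFBM is the case $\alpha_n\equiv\beta_n\equiv\theta_n\equiv0$.
\end{algo}
The operator $(M_n+A)^{-1}$ is single-valued with full domain
\cite[Proposition~3.1]{MBG}. In \cite{MBG,RV} the constants are measured in a
fixed metric $S$. That case reduces to the present one by using the scalar
product induced by $S$ and applying $S^{-1}$ to $A$, $C$, $M_n$, and $u_n$.

Set $\ta_n=\alpha_n+\theta_n$, $g_n=\gamma_n/(2\mu)$, and, for $n\ge1$,
\begin{align*}
\sigma_n&=\ta_n-g_n\beta_n-\zeta_n\alpha_n,\\
\xi_n&=2\ta_n-g_n\beta_n(1-\beta_n)-\zeta_n\alpha_n(1-\alpha_n),\\
\epsilon_n&=1-\ta_n-g_n(1-\beta_n)-\zeta_n(1-\alpha_n)-\zeta_{n-1}-\xi_{n+1}.
\end{align*}
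We call $\epsilon_n$ the \emph{margin}. Consider, for some $N_0\ge1$, the
conditions
\begin{equation}\label{eq:hyp}
(\forall n\ge N_0)\qquad\ta_n\le\ta_{n+1},\qquad\sigma_n\ge0,\qquad
\epsilon_n\ge0.
\end{equation}
By \cite[Theorem~4.7]{RV}, $(x_n)$ converges weakly to a point of $Z$ if
\eqref{eq:hyp} holds and $\liminf\epsilon_n>0$. Under \eqref{eq:hyp}, either
$\ta_n>0$ for some $n\ge N_0$, or $\alpha_n=\theta_n=\beta_n=0$ for all
$n\ge N_0$. In the second case the algorithm is eventually NFBM, the margin is
$\epsilon_n=1-g_n-\zeta_n-\zeta_{n-1}$, and the result is
\cite[Theorem~3.1]{MBG}.

\section{Notation and Preliminaries}\label{sec:pre}
We follow the terminology of \cite{BC} and write $\Delta f_n=f_n-f_{n-1}$. Recall
that $C$ is $\mu$-cocoercive if and only if $Q=\id-2\mu C$ is nonexpansive. For
every $b\in\R$,
\begin{align}
\|x_n+bd_n\|^2&=(1+b)\|x_n\|^2-b\|x_{n-1}\|^2+b(1+b)\|d_n\|^2,\label{eq:id1}\\
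\|d_{n+1}-bd_n\|^2&=(1-b)\|d_{n+1}\|^2-b(1-b)\|d_n\|^2+b\|d_{n+1}-d_n\|^2.
\label{eq:id2}
\end{align}

Let $\Lambda\ge4$, let $s\in[\Lambda/2,\Lambda-\sqrt\Lambda]$, and set
$\tau(t)=\Lambda-t+\sqrt\Lambda$. Denote by $(\cdot,\cdot)$ and $\|\cdot\|_2$
the scalar product and the norm of $L^2([s,\Lambda];\HH)$. For $f$ in this
space, let $Gf=G_sf$ be the minimizer over $v\in H^1$ of
\begin{equation}\label{eq:spline}
\int_s^\Lambda\big(\|f-v\|^2+\tau\|v'\|^2\big).
\end{equation}
Equivalently, $v=Gf$ solves $v-(\tau v')'=f$ with $v'(s)=v'(\Lambda)=0$. The
Green function of this regular Sturm--Liouville problem is scalar, symmetric,
and non-negative, and it has integral one in each variable. Hence $G$ is
self-adjoint and increases neither $\|\cdot\|_2$ nor $\|\cdot\|_\infty$. The
first item below is a standard averaging property of monotone operators, of the
same kind as the transportation formula in \cite{BSS}.

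\begin{prop}\label{prop:G}
Let $p\in H^1([s,\Lambda];\HH)$ and $v=Gp$. The following hold.
\begin{enumerate}
\item\label{G1} If $x,a\in L^2$ and $\scal{a(t)-a(t')}{x(t)-x(t')}\ge0$ for all
$t,t'$, then $(a,Gx)\le(a,x)$.
\item\label{G2} $\|Gp'\|_2\le4\Lambda^{-1/8}\|p\|_\infty+\Lambda^{-1/4}\|p\|_2$.
\item\label{G3} $\|Gp'\|_2\le8\Lambda^{-1/8}\|p\|_\infty+2\|v'\|_2$.
\item\label{G4} $-2(p',v)=\big[\|p-v\|^2-\|p\|^2\big]_s^\Lambda+\|v'\|_2^2$.
\item\label{G5} $\int_s^\Lambda\big(\|p-v\|^2+\tau\|v'\|^2\big)/\tau
\le\|v'\|_2\,(\|p'\|_2+2\|p\|_\infty)$.
\end{enumerate}
\end{prop}
\begin{proof}
For \eqref{G1}, integrate the hypothesis against the Green function.

Next, let $\|f\|_2\le1$ and $\varphi=Gf$. Then
$\|\varphi\|_2^2+\int\tau\|\varphi'\|^2=(f,\varphi)\le1$, so
$\|\varphi'\|_2\le\Lambda^{-1/4}$ and
\[
\|\varphi\|_\infty^2\le\|\varphi\|_2^2/(\Lambda-s)
+2\|\varphi\|_2\|\varphi'\|_2\le4\Lambda^{-1/4}.
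\]
Since $\tau'=-1$ and $v',\varphi'$ vanish at both endpoints, integration by
parts gives
\begin{align*}
(Gp',f)&=\big[\scal p\varphi\big]_s^\Lambda-(p,\varphi'),\\
(Gp'-v',f)&=\big[\scal{p-v}\varphi\big]_s^\Lambda+((\tau v')',\varphi')
+(v',(\tau\varphi')')=\big[\scal{p-v}\varphi\big]_s^\Lambda-(v',\varphi').
\end{align*}
Taking the supremum over $f$ proves \eqref{G2} and \eqref{G3}. Likewise,
\[
(p',v)=\big[\scal pv-\tfrac12\|v\|^2\big]_s^\Lambda+((\tau v')',v')
\quad\text{and}\quad((\tau v')',v')=-\tfrac12\|v'\|_2^2,
\]
which is \eqref{G4}. Finally, the integral in \eqref{G5} equals
$\|v'\|_2^2-((\tau v')',(p-v)/\tau)=(v',p'+(p-v)/\tau)$, and
$\|1/\tau\|_2\le1$.
\end{proof}

\section{Nonlinear Forward-Backward with a Vanishing Margin}\label{sec:main}
We first treat the inertial case. We then prove that \eqref{eq:crit} is
sufficient for NFBM and, finally, that it is necessary.

\subsection{Convergence of Algorithm~\ref{algo} with inertia}
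The resolvent step of Algorithm~\ref{algo} is equivalent to
\begin{equation}\label{eq:incl}
x_n+\ta_nd_n+u_n-x_{n+1}-u_{n+1}=\gamma_n(a_{n+1}+Cz_n),\qquad
a_{n+1}\in Ax_{n+1}.
\end{equation}
Given $x\in Z$, we may translate $x$ to the origin and move the constant $Cx$
from $C$ to $A$. Then $C0=0$ and $0\in A0$, and we say that the problem is
\emph{centered} at $x$. The next proposition uses the Lyapunov function of
\cite[Proposition~4.6]{RV}, but retains the terms that are discarded there.

\begin{prop}\label{prop:energy}
Consider Algorithm~\ref{algo} under \eqref{eq:hyp}, center the problem at a
point of $Z$, and set
\[
V_n=\|x_n\|^2-\ta_{n-1}\|x_{n-1}\|^2+2\scal{u_n}{x_n}
+\zeta_{n-1}\|x_n-y_{n-1}\|^2+\xi_n\|d_n\|^2.
\]
The following hold.
\begin{enumerate}
\item\label{E1} $(x_n)$ is bounded and $(V_n)$ converges to some
$V_\infty\in\R$.
\item\label{E2} The following terms are non-negative for $n>N_0$ and summable:
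\begin{gather*}
\epsilon_n\|d_{n+1}\|^2,\qquad\sigma_n\|d_{n+1}-d_n\|^2,\qquad
\scal{a_{n+1}}{x_{n+1}},\\
\|z_n\|^2-\|Qz_n\|^2,\qquad\|x_{n+1}-Qz_n\|^2,\qquad
\|u_n-\zeta_{n-1}d_{n+1}\|^2.
\end{gather*}
\item\label{E3} If $d_n\to0$, then $(x_n)$ converges weakly to a point of $Z$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $n>N_0$ and put
\begin{align*}
P_n&=\|z_n\|^2-\|Qz_n\|^2+\|x_{n+1}-Qz_n\|^2,\\
W_n&=\zeta_{n-1}\big(\|x_n-y_{n-1}\|^2+\|d_{n+1}\|^2\big)-2\scal{u_n}{d_{n+1}}.
\end{align*}
Since $\|u_n\|\le\zeta_{n-1}\|x_n-y_{n-1}\|$, we have $W_n\ge0$ and
$W_n\ge\zeta_{n-1}W_n\ge\|u_n-\zeta_{n-1}d_{n+1}\|^2$. Take the scalar product
of \eqref{eq:incl} with $2x_{n+1}$ and use
\begin{align*}
2\scal{x_n+\ta_nd_n-x_{n+1}}{x_{n+1}}
&=\|x_n+\ta_nd_n\|^2-\|x_{n+1}\|^2-\|d_{n+1}-\ta_nd_n\|^2,\\
2\gamma_n\scal{Cz_n}{x_{n+1}}&=g_nP_n-g_n\|d_{n+1}-\beta_nd_n\|^2.
\end{align*}
Together with $x_{n+1}-y_n=d_{n+1}-\alpha_nd_n$, \eqref{eq:id1}, and
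\eqref{eq:id2}, this yields
\begin{multline}\label{eq:energy}
V_n-V_{n+1}=\epsilon_n\|d_{n+1}\|^2+\sigma_n\|d_{n+1}-d_n\|^2
+(\ta_n-\ta_{n-1})\|x_{n-1}\|^2\\
+2\gamma_n\scal{a_{n+1}}{x_{n+1}}+g_nP_n+W_n.
\end{multline}
All terms on the right are non-negative. Moreover,
$\xi_n\ge\ta_n+\sigma_n\ge\ta_n$, so $\epsilon_n\ge0$ gives
$1-\zeta_{n-1}\ge\ta_n+\xi_{n+1}\ge2\ta_{n-1}$. Therefore
\[
V_{N_0+1}\ge V_n\ge(1-\zeta_{n-1})\|x_n\|^2-\ta_{n-1}\|x_{n-1}\|^2
\ge(1-\zeta_{n-1})\big(\|x_n\|^2-\tfrac12\|x_{n-1}\|^2\big).
\]
Thus $(x_n)$ is bounded and $(V_n)$ is bounded below, and \eqref{E1} and
\eqref{E2} follow from \eqref{eq:energy}. We also obtain
\begin{equation}\label{eq:Vx}
V_n=(1-\ta_{n-1})\|x_n\|^2+O(\|d_n\|+\|d_{n-1}\|),\qquad\lim\ta_n\le1/2.
\end{equation}
If $d_n\to0$, then \eqref{eq:Vx} shows that the distance from $x_n$ to each
point of $Z$ converges, and \eqref{eq:incl} gives $a_n+Cx_n\to0$. As $A+C$ is
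maximally monotone, all weak cluster points lie in $Z$
\cite[Proposition~20.38]{BC}. Opial's lemma \cite[Lemma~2.47]{BC} proves
\eqref{E3}.
\end{proof}

\begin{teo}\label{teo:inertia}
In the setting of Problem~\ref{pro:main}, suppose that \eqref{eq:hyp} holds and
that $\ta_n>0$ for some $n\ge N_0$. Then the sequence $(x_n)$ generated by
Algorithm~\ref{algo} converges weakly to a point of $Z$.
\end{teo}
\begin{proof}
Center the problem. There is $c>0$ such that
$\sigma_n+g_n\beta_n\ge(1-\overline\zeta)\ta_n\ge2c$ for large $n$. Put $b_n=1$
if $\sigma_n\ge c$ and $b_n=\beta_n$ otherwise. Then eventually
$b_n\in[c',1]$ for some $c'>0$, and Proposition~\ref{prop:energy}\eqref{E2}
gives $\|x_{n+1}\|^2-\|x_n+b_nd_n\|^2\to0$.

Let $n_j\to\infty$. After a diagonal extraction, $\|x_{n_j+k}\|^2$,
$\|d_{n_j+k}\|^2$, and $b_{n_j+k}$ have limits $q_k$, $r_k$, and $\hat b_k$ for
every $k\in\mathbb Z$. By \eqref{eq:id1},
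\[
\Delta q_{k+1}=\hat b_k\Delta q_k+\hat b_k(1+\hat b_k)r_k.
\]
If $\Delta q_{k+1}<0$, then $\Delta q_i\le\Delta q_{k+1}$ for all $i\le k$,
which is impossible because $(q_k)$ is bounded. Hence $(q_k)$ is non-decreasing,
$c'r_k\le\Delta q_{k+1}$, and $r_k\to0$ as $k\to\pm\infty$. By \eqref{eq:Vx},
the limits of $q_k$ at $+\infty$ and at $-\infty$ both equal
$V_\infty/(1-\lim\ta_n)$. So $(q_k)$ is constant and $r_0=0$. This proves
$d_n\to0$, and Proposition~\ref{prop:energy}\eqref{E3} applies.
\end{proof}

\subsection{Convergence of NFBM with a logarithmic margin}
For the rest of this section we consider NFBM, with parameters that stay below a
point of the limiting line $2\zeta+\gamma/(2\mu)=1$.
\begin{asume}\label{as:limit}
There is $\zeta\in\left]0,1/2\right[$ such that, with $g=1-2\zeta$ and
$\gamma=2\mu g$, we have $0\le\zeta_n\le\zeta$ and $0<\ug\le\gamma_n\le\gamma$
for every $n\in\N$.
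\end{asume}
The margin is then a sum of non-negative terms,
\begin{equation}\label{eq:margin}
\epsilon_n=(\zeta-\zeta_n)+(\zeta-\zeta_{n-1})+\frac{\gamma-\gamma_n}{2\mu}
\in[0,1],
\end{equation}
so Proposition~\ref{prop:energy} applies. If $\epsilon_n\to0$, the summability
of $\epsilon_n\|d_{n+1}\|^2$ does not imply $d_n\to0$. We shall also use
monotonicity between iterates that are far apart in time.

Center the problem and set $t_n=\sum_{k<n}\gamma_k$. For a sequence $(f_n)$, let
$[f_n]$ be the function on $[t_1,+\infty[$ equal to $f_n$ on $[t_n,t_{n+1}[$,
and let $\hat f$ be the piecewise affine function with $\hat f(t_n)=f_n$. Define
\[
p=\hat x+\hat u,\qquad w_n=x_n-\mu Cx_n,\qquad E=[\,\|d_n\|+\|d_{n+1}\|\,].
\]
The functions $p$ and $E$ are bounded, $\|p'\|=O(E)$, and
$-p'=[a_{n+1}]+[Cx_n]$ by \eqref{eq:incl}. We write $f\sim\tilde f$ if
$f-\tilde f=r+q'$, where $r\in L^2([t_1,+\infty[\,;\HH)$ and $q$ is Lipschitz
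with $\|q\|+\|q'\|=O(E)$ almost everywhere.

\begin{prop}\label{prop:sim}
Under Assumption~\ref{as:limit}, the iterates of NFBM satisfy
\[
[x_{n+1}]-p\sim\frac{g\gamma}2p',\qquad[Cx_n]\sim-gp',\qquad
[w_n-x_{n+1}]\sim-\frac\gamma2p'.
\]
\end{prop}
\begin{proof}
By \eqref{eq:margin} and Proposition~\ref{prop:energy}\eqref{E2}, the sequences
$(\gamma-\gamma_n)d_{n+1}$, $u_n-\zeta d_{n+1}$, and $\rho_n=x_{n+1}-Qx_n$ are
square-summable. Since $\|u_{n+1}\|\le\|d_{n+1}\|$, so is
$(\gamma-\gamma_n)(u_{n+1}-u_n)$. Clearly $\hat u'\sim0$, and therefore
\[
[d_{n+1}]\sim\gamma\hat x'\sim\gamma p',\qquad
[u_{n+1}-u_n]\sim\gamma\hat u'\sim0.
\]
The last two assertions follow from $2\mu Cx_n=\rho_n-d_{n+1}$ and
$2(w_n-x_{n+1})=-d_{n+1}-\rho_n$. Let $\bar p_n=(p(t_n)+p(t_{n+1}))/2$. The
function $[\bar p_n]-p$ is $O(E)$ and has mean zero on each $[t_n,t_{n+1}]$, so
$[\bar p_n]\sim p$. Finally,
\[
[x_{n+1}-\bar p_n]=[\tfrac12d_{n+1}-u_n-\tfrac12(u_{n+1}-u_n)]
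\sim(\tfrac12-\zeta)[d_{n+1}]\sim\tfrac12g\gamma p'.\qedhere
\]
\end{proof}

\begin{teo}\label{teo:suff}
In the setting of Problem~\ref{pro:main} and Assumption~\ref{as:limit}, suppose
that $\liminf\epsilon_n\ln^2n>0$. Then, for all admissible kernels and initial
points, the sequence $(x_n)$ generated by NFBM converges weakly to a point
of~$Z$.
\end{teo}
\begin{proof}
It suffices to show that $d_N\to0$. Let $\Lambda=t_N$,
$s\in[\Lambda/2,\Lambda-\sqrt\Lambda]$, $G=G_s$, and $v_s=Gp$. All asymptotic
notation refers to $N\to\infty$ and is uniform in $s$. Since
$\sum\epsilon_n\|d_{n+1}\|^2<+\infty$, the hypothesis gives
\begin{equation}\label{eq:E2}
\int_{\Lambda/2}^\Lambda E^2=o(\ln^2\Lambda),\qquad\text{hence}\qquad
\|p'\|_2=o(\ln\Lambda).
\end{equation}

\emph{Step 1: averaged monotonicity.} The pairs $(x_{n+1},a_{n+1})$ form a
monotone set and, by cocoercivity, so do the pairs $(w_n,Cx_n)$. Both
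$\scal{a_{n+1}}{x_{n+1}}$ and
$\scal{Cx_n}{w_n}=(\|x_n\|^2-\|Qx_n\|^2)/(4\mu)$ are summable. Thus
Proposition~\ref{prop:G}\eqref{G1} yields
\[
-(p',G[x_{n+1}])+([Cx_n],G[w_n-x_{n+1}])
=([a_{n+1}],G[x_{n+1}])+([Cx_n],G[w_n])\le o(1).
\]
Substitute the three relations of Proposition~\ref{prop:sim}, with remainders
$f_1,f_2,f_3\sim0$. The two multiples of $(p',Gp')$ cancel, which leaves
\[
-(p',v_s)\le(Gp',f_1+\tfrac\gamma2f_2+gf_3)-(f_2,Gf_3)+o(1).
\]
Write $f_i=r_i+q_i'$ as in the definition of $\sim$. On $[s,\Lambda]$ we have
$\|r_i\|_2=o(1)$ and $\|q_i'\|_2=o(\ln\Lambda)$, and
Proposition~\ref{prop:G}\eqref{G2} gives $\|Gq_i'\|_2=O(\Lambda^{-1/8})$. Using
also Proposition~\ref{prop:G}\eqref{G3}, we get
\begin{align*}
(Gp',f_i)&=(Gp',r_i)+(p',Gq_i')=o(1)(1+\|v_s'\|_2),\\
(f_2,Gf_3)&=(r_2,Gr_3)+(Gq_2',r_3)+(f_2,Gq_3')=o(1).
\end{align*}
Proposition~\ref{prop:G}\eqref{G4} and Young's inequality now give
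\begin{equation}\label{eq:key0}
\|p(s)\|^2-\|p(\Lambda)\|^2+\tfrac12\|v_s'\|_2^2\le\|p(s)-v_s(s)\|^2+o(1).
\end{equation}

\emph{Step 2: the endpoints.} The number
$V_n-\|p(t_n)\|^2=\zeta_{n-1}\|d_n\|^2-\|u_n\|^2$ lies between
$\zeta_{n-1}\|d_n\|^2/2$ and $\|d_n\|^2$. Also,
$(\zeta-\zeta_{n-1})\|d_n\|^2\le\epsilon_{n-1}\|d_n\|^2\to0$. As $p$ is affine
between consecutive points $t_n$, there is a constant $c$ such that
\[
\|p(\Lambda)\|^2\le V_\infty-\tfrac\zeta2\|d_N\|^2+o(1),\qquad
\|p(s)\|^2\ge V_\infty-cE(s)^2-o(1).
\]
By \eqref{eq:key0}, there are numbers $\delta_N=\frac\zeta2\|d_N\|^2-o(1)$,
independent of $s$, such that
\begin{equation}\label{eq:key}
\delta_N+\tfrac12\|v_s'\|_2^2\le\|p(s)-v_s(s)\|^2+cE(s)^2.
\end{equation}
In particular, $\|v_s'\|_2=O(1)$.

\emph{Step 3: summation over time scales.} Let $J(s)$ be the minimum of
\eqref{eq:spline} for $f=p$. Restricting $v_s$ to $[s+h,\Lambda]$ shows that
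$J(s)-J(s+h)\ge\int_s^{s+h}\|p-v_s\|^2$. Hence $J$ is non-increasing and
$-J'(s)\ge\|p(s)-v_s(s)\|^2$ almost everywhere. Integrating \eqref{eq:key} from
$s$ to $\Lambda-\sqrt\Lambda$ and using \eqref{eq:E2}, we obtain
$J(s)\ge\delta_N\tau(s)-O(\sqrt\Lambda)$.

Now let $v=v_{\Lambda/2}$ and $\mathcal E=\|p-v\|^2+\tau\|v'\|^2$. By the
definition of $J$,
\[
\int_s^\Lambda\mathcal E\ge\delta_N\tau(s)-O(\sqrt\Lambda).
\]
This also holds, trivially, for $s\in[\Lambda-\sqrt\Lambda,\Lambda]$. Multiply
by $\tau(s)^{-2}$ and integrate over $[\Lambda/2,\Lambda]$. Fubini's theorem,
Proposition~\ref{prop:G}\eqref{G5}, and \eqref{eq:E2} yield
\[
\delta_N\ln\big(1+\sqrt\Lambda/2\big)-O(1)
\le\int_{\Lambda/2}^\Lambda\frac{\mathcal E}\tau
\le\|v'\|_2\,(\|p'\|_2+2\|p\|_\infty)=o(\ln\Lambda).
\]
Thus $\limsup\delta_N\le0$. Since $\zeta>0$, we conclude that $d_N\to0$.
\end{proof}

\begin{rem}\label{rem:finite}
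If $\HH$ is finite-dimensional, $\sum\epsilon_n=+\infty$ suffices in
Theorem~\ref{teo:suff}. Indeed, by Proposition~\ref{prop:energy}\eqref{E2},
$d_{n+1}$, $u_n$, and $u_{n+1}$ tend to zero along a subsequence. By
\eqref{eq:incl}, $x_{n+1}$ tends to some $x\in Z$ along a further subsequence.
Centering at $x$ gives $V_\infty=0$, and $V_n\ge(1-\zeta)\|x_n\|^2$ shows that
the whole sequence converges.
\end{rem}

\subsection{Failure of weak convergence below the logarithmic margin}
In this subsection Assumption~\ref{as:limit} holds and $(\epsilon_n)$ is
non-increasing. Replacing $(A,C,M_n,\mu,\gamma_n)$ by
$(\gamma A,\gamma C,\gamma M_n,\mu/\gamma,\gamma_n/\gamma)$, we assume that
$\gamma=1$. We look for a monotone operator $A$ and sequences such that, for
$n\ge1$,
\begin{gather}
x_{n-1}+u_{n-1}-x_n-u_n=\gamma_{n-1}(Ax_n+Cx_{n-1}),\label{eq:R}\\
\|u_n\|\le\zeta_{n-1}\|\Delta x_n\|.\label{eq:L}
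\end{gather}
The kernels will be defined from these sequences at the end.

The idea is that \eqref{eq:L} is a single scalar constraint, so one rotating
component of $x_n$ may grow while another one decays. Passing the iterate to a
rotation of twice the frequency costs a fraction of order $\sqrt{\epsilon_N}$
of its norm. The iterate can wait until time $N$ in a very slow rotation, and
then reach a fixed plane after $O(\ln N)$ doublings, at a total cost of order
$\sqrt{\epsilon_N}\ln N$. A nonlinear friction term then brings it back to a
slow rotation, so that the process can be repeated. Moving a vector through
orthogonal blocks with summable losses is also the strategy used for products
of projections in \cite{Pas,KM}.

A \emph{rotor} with frequency $\omega\in\left]0,1\right]$ and friction
$\kappa\ge0$ is the real Hilbert space $\CC$ with the multiplication operators
\[
A=\zeta(\bar U-U)+\kappa,\qquad C=g(1-U),\qquad\text{where }U=\e^{i\omega}.
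\]
Here $A$ is monotone, and $C$ is $\mu$-cocoercive because $1-2\mu C=U$. Fix
$N\ge1$ and real numbers $h_N,h_{N+1},\dots$ (finitely or infinitely many). Put
$\vartheta_n=2\zeta\gamma_{n-1}+g\gamma_n$,
$\Theta_n=\sum_{k=N+1}^n\vartheta_k$, and
\[
Y_n=-\frac{A+C}{1-\bar U}\,h_n\e^{i\omega\Theta_n}
=\Big(\zeta+(1-\zeta)U-\frac{\kappa U}{U-1}\Big)h_n\e^{i\omega\Theta_n}.
\]
The \emph{motion with profile $(h_n)$} is defined, for $n>N$, by
\begin{equation}\label{eq:motion}
x_n=\frac{Y_{n-1}-Y_n}{\gamma_{n-1}A+\gamma_nC},\qquad
u_n=Y_n-(1-\gamma_nC)x_n.
\end{equation}

\begin{prop}\label{prop:rotor}
The motion \eqref{eq:motion} has the following properties.
\begin{enumerate}
\item\label{R1} It satisfies \eqref{eq:R} for $n>N$ whenever
$u_N=Y_N-(1-\gamma_NC)x_N$.
\item\label{R2} Let $B,K\ge1$. Suppose that $\epsilon_N\le K^{-2}$,
$\kappa\le B\omega^2/K$, and, wherever defined,
\[
|h_n|\le B,\qquad|\Delta h_n|\le B\omega^2/K,\qquad
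|\Delta^2h_n|\le B\omega^2/K^2.
\]
Then $x_n=h_n\e^{i\omega\Theta_n}+O(\omega/K)$ and $u_n=O(\omega)$ for $n>N$.
For $n>N+1$,
\begin{equation}\label{eq:budget}
|u_n|^2-\zeta_{n-1}^2|\Delta x_n|^2
=\zeta\big(h_n^2-h_{n-1}^2+2\kappa h_n^2\big)+O(\omega^2/K^2).
\end{equation}
The implied constants depend only on $B$, $\zeta$, and $\ug$.
\end{enumerate}
\end{prop}
\begin{proof}
The denominator $k_n=\gamma_{n-1}A+\gamma_nC$ has imaginary part
$-\vartheta_n\sin\omega$, so $|k_n|\ge\ug\,\omega/2$. Item \eqref{R1} follows
by subtracting two consecutive identities $x_n+u_n=Y_n+\gamma_nCx_n$.

For \eqref{R2}, \eqref{eq:margin} gives $\gamma_n=1+O(K^{-2})$ and
$\zeta_n=\zeta+O(K^{-2})$ for $n\ge N$. Consequently,
\begin{gather*}
k_n-\vartheta_n(A+C)=(\gamma_{n-1}-\vartheta_n)\kappa
+(\gamma_n-\vartheta_n)g(1-\cos\omega)=O(\omega^2/K^2),\\
\frac{1-\e^{-i\omega\vartheta_n}}{\vartheta_n}
=i\int_0^\omega\e^{-it\vartheta_n}dt=1-\bar U+O(\omega^2/K^2).
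\end{gather*}
It follows that
\[
x_n\e^{-i\omega\Theta_n}=\frac{A+C}{k_n}\cdot
\frac{h_n(1-\e^{-i\omega\vartheta_n})+\e^{-i\omega\vartheta_n}\Delta h_n}
{1-\bar U}=h_n+\frac{\Delta h_n}{U-1}+O(\omega/K^2).
\]
Put $\pi_n=(U-1)h_n+2\Delta h_n=O(\omega)$ and
$b_n=\Delta h_n+\kappa h_n=O(\omega^2/K)$. Substitution gives, for $n>N$ and
$n>N+1$ respectively,
\begin{align*}
u_n\e^{-i\omega\Theta_n}&=\zeta\pi_n-\frac{Ub_n}{U-1}+O(\omega/K^2),\\
\e^{-i\omega\Theta_{n-1}}\Delta x_n
&=\pi_n+\frac{\Delta^2h_n}{U-1}+O(\omega/K^2)=\pi_n+O(\omega/K^2).
\end{align*}
Since $\operatorname{Re}(U/(U-1))=1/2$, we have
$\operatorname{Re}(\bar\pi_nU/(U-1))=-h_{n-1}$. The left side of
\eqref{eq:budget} is therefore $2\zeta h_{n-1}b_n+O(\omega^2/K^2)$. Finally,
$2h_{n-1}b_n=h_n^2-h_{n-1}^2+2\kappa h_n^2+O(\omega^4/K^2)$.
\end{proof}

Let $m,K\ge1$ and $L\ge3$ be integers with $2^L\ge m$. A \emph{ladder} is the
orthogonal sum of rotors $\RR_0,\dots,\RR_{L-1}$, where $\RR_k$ has frequency
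$2^{-k}$, and of a \emph{store} $\St=\CC^m$ made of rotors with frequencies
$r2^{-L}$, $1\le r\le m$. The rotor $\RR_1$ has friction $\kappa=m/K$, and all
the others have none. The next proposition carries the content of the store
through $\RR_2$ and into the friction.

\begin{prop}\label{prop:ladder}
For every $m$ there is $D\ge2$ with the following property. Consider a ladder
with $K\ge DL$, let $\epsilon_N\le K^{-2}$, and let $w\in\St$ with
$\|w\|\le2$. Set $N'=N+K(4^L-1)$. Then \eqref{eq:R} has a solution for
$N<n\le N'$, starting from $(x_N,u_N)=(w,0)$, such that:
\begin{enumerate}
\item\label{L1} $\|u_{N+1}\|=O(2^{-L})$, and \eqref{eq:L} holds for
$N+1<n\le N'$.
\item\label{L2} $x_{N'}$ and $u_{N'}$ belong to $\RR_0$.
\item\label{L3} The $\St$-component of $x_n$ is
$\lambda_n(w_r\e^{ir\psi_n})_{1\le r\le m}+O(2^{-L})$, for some
$\lambda_n\in[0,1]$ and $\psi_n\in\R$.
\item\label{L4} For some $n$, the $\RR_2$-component of $x_n$ has modulus
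$\|w\|+O(L/K+2^{-L})$.
\item\label{L5} The $\RR_1$-components $f_n$ of $x_n$ are $O(1)$ and, for some
$\nu\in[1-1/m,1]$,
\[
2\kappa\sum_n|f_n|^2=\nu\|w\|^2+O(L/K+2^{-L}).
\]
\end{enumerate}
The number $D$ and the implied constants depend only on $m$, $\zeta$, and $\ug$.
\end{prop}
\begin{proof}
Fix a smooth function $\chi\colon\R\to[0,1]$ that equals $1$ on $[-1/3,1/3]$,
vanishes outside $[-2/3,2/3]$, and satisfies
$\sum_{k\in\mathbb Z}\chi(\cdot-k)^2=1$. In particular, $\int\chi^2=1$. Set
\[
\phi_n=\log_4\Big(4^L-\frac{n-N}K\Big),\qquad\delta_n=\frac{4^{-\phi_n}}K.
\]
Then $\phi_n$ decreases from $L$ to $0$, with
$\Delta\phi_n=-\log_4(1+\delta_n)\ge-1/6$, $\Delta^2\phi_n=O(\delta_n^2)$, and
$\sum\delta_n=O(L)$. For $\phi\in[0,L]$ and $0\le k\le L$, define
\[
\log_4R(\phi)=-\int_\phi^L\Big(\frac DK+m4^t\chi(t-1)^2\Big)dt,\qquad
h_{k,n}=R(\phi_n)\chi(\phi_n-k).
\]
Because $DL\le K$, we have $4^{-1-16m}\le R\le1$, and $R'$ and $R''$ are bounded
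in terms of $m$ only. Until $D$ is chosen below, no implied constant depends
on it. We have $\sum_kh_{k,n}^2=R(\phi_n)^2$, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
R(\phi_n)^2-R(\phi_{n-1})^2+2\kappa h_{1,n}^2
=-2DR(\phi_n)^2\frac{\delta_n}K+O(\delta_n^2).
\end{equation}

If $|\phi_n-k|>1$, the profile $h_k$ vanishes at $n$ and at the two preceding
indices. Otherwise, $\Delta h_{k,n}=O(\delta_n)=O(4^{-k}/K)$ and
$\Delta^2h_{k,n}=O(\delta_n^2)=O(4^{-k}/K^2)$. Thus
Proposition~\ref{prop:rotor}\eqref{R2} applies, with $B$ depending only on $m$,
to the profile $h_k$ on $\RR_k$ and to the profile $h_L$ on each rotor of $\St$.

On the $r$th rotor of $\St$, take $c_r$ times the motion with profile $h_L$,
where
\[
c_r=\frac{(1-\gamma_NC)w_r}{\zeta+(1-\zeta)U}=w_r+O(2^{-L}),
\]
with the $C$ and $U$ of that rotor. On $\RR_k$, take $\|c\|$ times the motion
with profile $h_k$. Since $h_{L,N}=1$ and $h_{k,N}=0$ for $k<L$,
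Proposition~\ref{prop:rotor}\eqref{R1} shows that this solves \eqref{eq:R} from
$(w,0)$.

At time $n$ only the blocks with $|\phi_n-k|\le1$ contribute to \eqref{eq:L},
and their frequencies satisfy $\omega^2/K^2=O(\delta_n/K)$. Summing
\eqref{eq:budget} over them and using \eqref{eq:taylor}, we obtain for $n>N+1$
\[
\|u_n\|^2-\zeta_{n-1}^2\|\Delta x_n\|^2
=\|c\|^2\big(-2\zeta DR(\phi_n)^2+O(1)\big)\frac{\delta_n}K.
\]
Choose $D$ so large that the right side is non-positive. At time $N+1$ only the
store is nonzero, so \eqref{L1} follows.

For $k\ge1$ we have $h_{k,N'-1}=h_{k,N'}=0$, which gives \eqref{L2}. Item
\eqref{L3} holds with $\lambda_n=h_{L,n}$ and $\psi_n=2^{-L}\Theta_n$. At
$n=N+K(4^L-16)$ we have $\phi_n=2$ and $h_{2,n}=4^{-D(L-2)/K}$, which gives
\eqref{L4}. Finally, $|f_n|=\|c\|h_{1,n}+O(1/K)$, and $f_n\ne0$ for $O(K)$
indices only. Summing \eqref{eq:taylor} shows that
$2\kappa\sum h_{1,n}^2=1-R(0)^2+O(L/K)$. As $R(0)\le4^{-m}$, item \eqref{L5}
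holds with $\nu=1-R(0)^2$.
\end{proof}

\begin{teo}\label{teo:nec}
Let $\mu$, $(\gamma_n)$, and $(\zeta_n)$ satisfy Assumption~\ref{as:limit}.
Suppose that $(\epsilon_n)$ is non-increasing and that
$\liminf\epsilon_n\ln^2n=0$. Then there exist an instance of
Problem~\ref{pro:main} on a separable Hilbert space, with $C$ linear, admissible
kernels that are linear and self-adjoint, and initial points for which the
sequence generated by NFBM does not converge weakly.
\end{teo}
\begin{proof}
By hypothesis there are an infinite set $\mathcal N\subset\N$ and integers
$K(N)$ such that, with $L(N)=\lceil3\log_2N\rceil$,
\[
\epsilon_N\le K(N)^{-2}\quad\text{and}\quad L(N)/K(N)\to0
\quad\text{as $N\to\infty$ in $\mathcal N$}.
\]
For $j\ge1$, let $m_j=2^{j+3}$. We shall choose times $N_j\in\mathcal N$ with
$N_{j+1}>N_j'$. The $j$th ladder has parameters $m_j$, $K(N_j)$, and $L(N_j)$,
store $\St_j$, and friction $\kappa_j$.

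\emph{Step 1: the operators.} All the ladders share the same rotor $\RR_2$ and
are otherwise mutually orthogonal. Let $\HH$ be the Hilbert sum of all these
rotors and of one copy of $\ell^2$. Let $A_0$ and $C$ act on each rotor as the
rotor operators without friction. On $\ell^2$, let
$A_0=\operatorname{diag}(1/k)_{k\ge1}$ and $C=0$. Then $A_0$ is bounded and
monotone, and $C$ is $\mu$-cocoercive.

With $m=m_j$, let $e_j\in\St_j$ be the unit vector whose coordinates are
$e_{j,r}=\sqrt{2(m+1-r)/(m(m+1))}$. The non-negativity of the Fej\'er kernel
reads
\begin{equation}\label{eq:fejer}
(\forall\psi\in\R)\qquad\sum_{r=1}^{m_j}e_{j,r}^2\cos(r\psi)\ge-1/m_j.
\end{equation}
Put $s_j(x)=3/m_j+\scal x{e_j}$. Writing $f$ for the component of $x$ in the
rotor $\RR_1$ of the $j$th ladder and $s=s_{j+1}(x)$, define
\[
F_jx=\kappa_j\Big(f-\frac{|f|^2}s\,e_{j+1}\Big)\qquad\text{when }s>0.
\]
This operator supplies the friction of the $j$th ladder and feeds the next
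store. It is monotone because, with the corresponding notation for a second
point $\tilde x$,
\[
\scal{F_jx-F_j\tilde x}{x-\tilde x}
=\kappa_js\tilde s\,\big|f/s-\tilde f/\tilde s\big|^2\ge0.
\]
Let $A=A_0+\sum_jF_j$ on the set of points $x$ that have finitely many nonzero
rotor components and satisfy $s_j(x)>0$ for all $j$. Then $A$ is monotone and
$A0=C0=0$.

\emph{Step 2: the trajectory.} Let $u_0=0$, and let $x_0$ have components
$(1/k)_{k\ge1}$ in $\ell^2$, $e_1$ in $\St_1$, and zero elsewhere. For
$N_j<n\le N_j'$, the $j$th ladder follows Proposition~\ref{prop:ladder}, with
$w$ the $\St_j$-component of $x_{N_j}$. In all other cases a block moves
\emph{freely}: its component of $u_n$ is zero, and its component of $x_n$ is
obtained by solving \eqref{eq:R}.

A free block with zero state stays at zero unless it is being fed. By
Proposition~\ref{prop:ladder}\eqref{L2}, the $j$th ladder is thus in the state
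$(w,0)$ at time $N_j$, and $F_jx_n=0$ unless $N_j<n<N_j'$. In $\ell^2$, the
$k$th coordinate of $x_n$ is $k^{-1}\prod_{i<n}(1+\gamma_i/k)^{-1}$. Taking
$k=n$ gives
\begin{equation}\label{eq:slack}
\|\Delta x_n\|\ge\ug/(\e n^2).
\end{equation}

\emph{Step 3: the choice of the times.} We maintain the following assertion,
in which $N_1,\dots,N_{j-1}$ have already been fixed.
\begin{quote}
There is $\varrho_j$ with $|\varrho_j-1|\le\sum_{i<j}4/m_i<1/2$ such that, for
large $N_j\in\mathcal N$, the free motion in $\St_j$ exists up to time $N_j$ and
keeps $s_j>0$. Its value $w$ at time $N_j$ tends to $\varrho_je_j$ as
$N_j\to\infty$.
\end{quote}
A free step in $\St_j$ without feeding multiplies each coordinate by
$1+O(N_j^{-3})$. Hence at most $N_j$ such steps have a total effect $o(1)$. This
proves the assertion for $j=1$, with $\varrho_1=1$.

Assume it for $j$, and let $N=N_j\to\infty$ in $\mathcal N$. For large $N$,
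Proposition~\ref{prop:ladder} applies and has three consequences.
\begin{itemize}
\item Since $\|u_{N+1}\|=O(N^{-3})$ and $\zeta_N\to\zeta>0$, \eqref{eq:slack}
shows that \eqref{eq:L} also holds at $n=N+1$.
\item By item \eqref{L3} and \eqref{eq:fejer},
$s_j(x_n)\ge(3-\varrho_j)/m_j-o(1)>0$ for $N\le n\le N'$.
\item By item \eqref{L4}, the $\RR_2$-component has modulus at least $1/4$ at
some time in $[N,N']$.
\end{itemize}
With $f_n$ as in item \eqref{L5}, define positive numbers $\bar s_n$ by
\[
\bar s_N=3/m_{j+1},\qquad
\bar s_n-\bar s_{n-1}=\gamma_{n-1}\kappa_j|f_n|^2/\bar s_n\quad(N<n\le N').
\]
They are non-decreasing, and
\[
\bar s_n^2-\bar s_{n-1}^2=2\gamma_{n-1}\kappa_j|f_n|^2-(\Delta\bar s_n)^2
=2\kappa_j|f_n|^2\big(1+O(1/K(N))\big).
\]
Thus $\bar s_{N'}^2=\bar s_N^2+\nu\varrho_j^2+o(1)$. The number
$\varrho_{j+1}=\bar s_{N'}-\bar s_N$ therefore satisfies
\[
\Big(1-\frac1{m_j}\Big)\varrho_j-\frac3{2m_j}-o(1)\le\varrho_{j+1}
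\le\varrho_j+o(1).
\]
Fix $N_j$ so large that the three consequences hold and
$|\varrho_{j+1}-\varrho_j|\le4/m_j$.

It remains to examine $\St_{j+1}$. If its frequencies were zero, its free motion
for $N_j\le n\le N_j'$ would be $(\bar s_n-\bar s_{N_j})e_{j+1}$, which ends at
$\varrho_{j+1}e_{j+1}$. For general frequencies, apply
$(\id+\gamma_{n-1}A_0)^{-1}$ to \eqref{eq:R} and take the scalar product with
$e_{j+1}$. Each step then reduces to an equation $s=a+b/s$ for
$s=s_{j+1}(x_n)$, where $a$ and $b\ge0$ depend continuously on the previous
point and on the frequencies. For $a>0$ this equation has a unique positive
root, which is continuous in $(a,b)$, and at zero frequencies
$a=\bar s_{n-1}>0$. The number of these steps is now fixed, and the frequencies
tend to zero as $N_{j+1}\to\infty$. After time $N_j'$ there is no feeding. The
assertion for $j+1$ follows.

\emph{Step 4: conclusion.} The sequences satisfy \eqref{eq:R} and \eqref{eq:L}
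for all $n\ge1$. Extend $A$ to a maximally monotone operator
\cite[Theorem~20.21]{BC}; then $0\in Z$. If $u_n=0$, let $T_{n-1}=0$. Otherwise,
let $T_{n-1}$ be $\|u_n\|/\|\Delta x_n\|$ times a self-adjoint linear isometry
that maps $\Delta x_n/\|\Delta x_n\|$ to $u_n/\|u_n\|$. By \eqref{eq:L}, the
kernels $M_n=(\id+T_n)/\gamma_n$ are admissible, and by \eqref{eq:R}, $(x_n)$ is
generated by NFBM. Its component in the plane $\RR_2$ vanishes at every $N_j$
and has modulus at least $1/4$ infinitely often. Hence $(x_n)$ does not converge
weakly.
\end{proof}

Theorems~\ref{teo:suff} and~\ref{teo:nec} together give the threshold.
\begin{cor}\label{cor:main}
Let $\mu$, $(\gamma_n)$, and $(\zeta_n)$ satisfy Assumption~\ref{as:limit}, and
let $(\epsilon_n)$ be non-increasing. Then NFBM converges weakly to a solution
for every instance of Problem~\ref{pro:main}, all admissible kernels, and all
initial points if and only if $\liminf\epsilon_n\ln^2n>0$.
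\end{cor}

\begin{rem}
NFBM is also the case $\lambda=1$, $\alpha_n\equiv0$ of the relaxed inertial
algorithm in \cite{RV}. Therefore, the uniform margin in
\cite[Theorems~4.4 and~4.7]{RV} and \cite[Theorem~3.1]{MBG} cannot be replaced
by $\epsilon_n>0$ together with $\sum\epsilon_n^r=+\infty$, even if the latter
is required for every $r>0$.
\end{rem}

\section{Particular Cases}\label{sec:pc}
\subsection{Variable Metric Forward-Backward with Momentum}
When the kernels are linear and self-adjoint, NFBM is a variable metric
forward-backward method with a correction term. Fix
$\zeta\in\left]0,1/2\right[$ and $r>0$, allow all metrics with
$(1-\zeta)\id\preceq\gamma_nM_n\preceq(1+\zeta)\id$, and take
\[
\gamma_n=2\mu(1-2\zeta)\Big(1-\frac1{\ln^r(n+3)}\Big).
\]
Then $\epsilon_n=(1-2\zeta)/\ln^r(n+3)$. By Theorems~\ref{teo:suff}
and~\ref{teo:nec}, weak convergence is guaranteed exactly when $r\le2$, however
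small $\zeta$ is. By Remark~\ref{rem:finite}, every $r$ is allowed in finite
dimension.

\subsection{Forward-Half-Reflected-Backward}
Let $A=\tilde A+B$ be maximally monotone, where $B$ is $\zeta_B$-Lipschitz with
$\zeta_B>0$, and let $\gamma_nM_n=\id-\gamma_nB$. For $n\ge1$, NFBM reads
\[
x_{n+1}=(\id+\gamma_n\tilde A)^{-1}
\big(x_n-\gamma_n(Bx_n+Cx_n)-\gamma_{n-1}(Bx_n-Bx_{n-1})\big).
\]
Let $\gamma=2\mu/(1+4\mu\zeta_B)$ and $\gamma_n\in[\ug,\gamma]$. Then
Assumption~\ref{as:limit} holds with $\zeta=\gamma\zeta_B$, and
Theorem~\ref{teo:suff} gives weak convergence if
$\liminf(\gamma-\gamma_n)\ln^2n>0$. The step-sizes may thus tend to the limit of
\cite{MT}. This remains true after finitely many inertial iterations, as in the
restart strategy of \cite{RV}. The kernels in Theorem~\ref{teo:nec} are not of
this special form, so we do not claim that the condition is necessary for FHRB.

For the double-inertial FHRB with a constant step-size $\gamma_0$ and constant
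parameters $\alpha,\beta,\theta\in[0,1]$ such that $\alpha+\theta>0$,
Theorem~\ref{teo:inertia} gives weak convergence when
\[
1-3(\alpha+\theta)-\frac{\gamma_0(1-\beta)^2}{2\mu}
-\gamma_0\zeta_B\big(1+(1-\alpha)^2\big)\ge0\quad\text{and}\quad
\alpha+\theta-\frac{\gamma_0\beta}{2\mu}-\gamma_0\zeta_B\alpha\ge0.
\]
These are the conditions of \cite[Section~5.2]{RV}, with equality now allowed.

\section{Conclusions}\label{sec:conc}
For non-increasing margins under Assumption~\ref{as:limit}, the margin of NFBM
with variable kernels can vanish like $1/\ln^2n$, and no faster, if weak
convergence is to hold for all data. The obstruction is infinite-dimensional,
since a divergent series suffices in finite dimension. Under \eqref{eq:hyp}, it
disappears when the inertia is positive. We have not treated relaxation
parameters other than one, and we leave open the exact criterion for kernels
built from one fixed operator, as in FHRB.

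\end{document}
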